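# Two Moments Suffice for Isotonic Piecewise Constant Models, but Not for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_n$ have a nondecreasing mean with at most $k\ge2$ constant pieces. Gao, Han and Zhang proved that the least squares estimator (LSE) attains the minimax rate $\sigma^2k\log\log(16n/k)$ when the errors are independent and have slightly more than two moments. We prove that a finite variance is enough for this rate. A running median of interlaced isotonic fits, projected onto the model, attains it even for martingale difference errors. For independent errors with arbitrary and possibly different laws, one polynomial-time estimator attains it for all $k$, with no knowledge of $k$ or $\sigma$, and satisfies an oracle inequality. The change of estimator is necessary. For every i.i.d. error law with finite variance, we determine the worst-case risk of the LSE up to universal constants, with and without monotonicity. In the monotone case, it can be as large as $\sigma^2k\log(en/k)$.

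**Keywords:** Reduced isotonic regression; heavy tails; minimax rate; median of means; unknown variance; martingale differences.

## 1 Introduction

We observe $X=\theta^*+Z\in\mathbb R^n$, where the errors $Z_i$ have mean zero, and we measure an estimator by its risk $\mathbb E\|\hat\theta-\theta^*\|^2$. Two parameter spaces are considered:

1. $\Theta_k$, the vectors that are constant on the members of some partition of $[n]=\{1,\dots,n\}$ into at most $k$ intervals;
2. $\Theta_k^\uparrow$, the nondecreasing members of $\Theta_k$.

The LSE $\hat\theta(\Theta)$ is any minimizer of $\|X-\theta\|$ over $\Theta$. Gao et al. [2017, 2020] showed that for $N(0,\sigma^2I_n)$ errors the minimax risk over $\Theta_k^\uparrow$ has order $\sigma^2M^\uparrow(k)$, where
$$M^\uparrow(1)=1,\qquad M^\uparrow(k)=k\log\log(16n/k)\quad(2\le k\le n).$$
They also showed that $\hat\theta(\Theta_k^\uparrow)$ attains this rate for independent errors that satisfy
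$$\max_i\mathbb E|Z_i/\sigma|^{2+\epsilon}\le C,\qquad\text{or, if i.i.d.,}\qquad \mathbb E(Z_1^2/\sigma^2)\log(e+Z_1^2/\sigma^2)\le C.\tag{1}$$

Ordinary isotonic regression needs only a finite variance for its slower rate $\sigma^2k\log(en/k)$ [Zhang, 2002; Chatterjee et al., 2015]. The extra integrability in (1) could therefore be required by the proof, by the estimator, or by the problem. We show that least squares does need more than a variance, and that the problem does not.

### 1.1 Piecewise constant model: least squares under every error law

Suppose the errors are i.i.d. with variance $\sigma^2\in(0,\infty)$. Let $Q(p)=\inf\{x\ge0:\mathbb P(|Z_1|>x)\le p\}$, and put
$$\Lambda(N)=\mathbb E\Big[Z_1^2\log\big\{e+(Z_1^2/\sigma^2)\wedge N\big\}\Big],\qquad \Gamma(p_0)=\sup_{p_0\le p\le1}\frac{\int_0^pQ(x)^2\,dx}{p\log(e/p)}.\tag{2}$$
Theorem 2.1 shows that the worst-case risk of $\hat\theta(\Theta_k)$ has order $\sigma^2\log\log(16n)+\Lambda(n)$ for $k=2$, and $\Gamma(k/n)\,k\log(en/k)$ for $k\ge3$. The constants do not depend on the error law.

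For Gaussian errors both functionals have order $\sigma^2$, which gives back the phase transition of Gao et al. [2017]. Those authors, and Han and Wellner [2019], exhibited particular heavy-tailed laws under which the Gaussian rate fails with several change-points. Theorem 2.1 gives the size of the loss for every law.

### 1.2 Isotonic piecewise constant model: the minimax rate under two moments

Our main result, Theorem 5.1, gives an estimator $\check\theta$ that is a function of $X$ alone. For all $\theta^*\in\mathbb R^n$ and all independent errors with $\max_i\mathbb EZ_i^2\le\sigma^2$, it satisfies
$$\mathbb E\|\check\theta-\theta^*\|^2\le C\min_{k\in[n]}\Big\{\inf_{u\in\Theta_k^\uparrow}\|u-\theta^*\|^2+\sigma^2M^\uparrow(k)\Big\}.\tag{3}$$
When $k$ is given, independence can be weakened to a martingale difference condition (Theorem 4.1). For least squares with i.i.d. errors and $k\ge2$, we prove instead that
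$$\sup_{\theta^*\in\Theta_k^\uparrow}\mathbb E\|\hat\theta(\Theta_k^\uparrow)-\theta^*\|^2\asymp k\big\{\sigma^2\log\log(16n/k)+\Lambda(n/k)\big\}.\tag{4}$$
We compare these statements with three lines of earlier work.

(i) Gao et al. [2017] adapted to $k$ for Gaussian errors with known variance, and left open the case of general errors with unknown variance. Gao et al. [2020] proved (3) under (1) for a penalized LSE whose penalty is calibrated to $\sigma^2$. Shen et al. [2020] extended the Gaussian theory to splines. Inequality (3) removes both condition (1) and the knowledge of $\sigma$, and it allows the variances to differ.

(ii) By (4), the LSE loses the entire gain from $\log$ to $\log\log$ over the class of errors with variance $\sigma^2$. On this class, (3) lowers the known upper bound $\sigma^2k\log(en/k)$ to the Gaussian lower bound. The term $\Lambda$ is related to the classical fact that moments of maxima of normed sums need extra integrability [Siegmund, 1969].

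(iii) Other results under weak moment assumptions concern different questions. Han and Wellner [2018] treat shape-restricted LSEs under random design, with additional logarithmic factors. Baraud and Maillard [2025] and Baraud [2026] use $\ell_1$ loss, for which no iterated logarithm arises. Peng et al. [2026] treat star-shaped sets under finite variance, using a sample of independent copies of the whole vector. Here there is only one copy.

The construction follows the median-of-means principle [Nemirovsky and Yudin, 1983; Minsker, 2015; Devroye et al., 2016]. Monotonicity lets interlaced subsequences act as replicates, and a median of about $\log\log(n/k)$ isotonic fits is reliable enough to control all scales. Isotonic fits on subsamples were averaged, for another purpose, by Banerjee et al. [2019]. Bounding such fits through the min-max formula and martingales goes back to Zhang [2002]. Our lower bounds use the geometric scales and well-separated blocks of Gao et al. [2017].

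### 1.3 Notation

Write $(a:b]=\{a+1,\dots,b\}$ and $x_+=x\vee0$. The restriction of a vector $x$ to $I$ is $x_I$, and its average there is $\bar x_I$. The letters $c,C$ and the symbol $\asymp$ involve only universal constants. Ties are broken in any measurable way.

Let $\mathcal M$ be the cone of nondecreasing vectors, so that $\Theta_k^\uparrow=\mathcal M$ for $k\ge n$. Let $\Pi$ be the projection onto this cone, in any dimension. It is 1-Lipschitz, and [Robertson et al., 1988]
$$(\Pi x)_i=\min_{b\ge i}\max_{a<i}\bar x_{(a:b]}=\max_{a<i}\min_{b\ge i}\bar x_{(a:b]}.\tag{5}$$

The *blocks* of $u\in\mathbb R^n$ are its maximal intervals of constancy $(a_{j-1}:a_j]$, $j\in[k(u)]$, with lengths $n_j$. Set
$$m(u)=\sum_j\log(en_j),\qquad d_i=d_i(u)=(i-a_{j-1})\wedge(a_j+1-i)\quad\text{for }i\in(a_{j-1}:a_j].$$
We will use the elementary bounds
$$k(u)\vee\log(en)\le m(u)\le k(u)\log\frac{en}{k(u)}\le n,\qquad\sum_i\frac1{d_i}\le2m(u).\tag{6}$$
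Finally, let $\rho(k,m)=k\log(em/k)$ for $k\le m$, and $\rho(k,m)=m$ for $k>m$. This function is nondecreasing in each argument.

### 1.4 Paper organization

Section 2 determines the risk of least squares. Section 3 gives minimax lower bounds. Section 4 constructs the median estimator, and Section 5 removes its tuning parameters. The proofs are in Section 6.

## 2 Risk bounds

In this section the errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Nothing else is assumed about their law.

**Theorem 2.1.** *For $1\le k^*\le k\le n$,*
$$\sup_{\theta^*\in\Theta_{k^*}}\mathbb E\|\hat\theta(\Theta_k)-\theta^*\|^2\asymp\begin{cases}\sigma^2,&k=1,\\ \sigma^2\log\log(16n)+\Lambda(n),&k=2,\\ \Gamma(k/n)\,k\log(en/k),&k\ge3.\end{cases}$$

**Theorem 2.2.** *Let $2\le k\le n$. If $\theta^*\in\Theta_k^\uparrow$ has block lengths $n_j$, then*
$$\mathbb E\|\hat\theta(\Theta_k^\uparrow)-\theta^*\|^2\le C\Big\{\sigma^2\rho\big(k,m(\theta^*)\big)+\sum_j\Lambda(n_j)\Big\}.\tag{7}$$
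*Moreover, for $k^*\in[k]$ and $m^*=k^*\log(en/k^*)$,*
$$\sup_{\theta^*\in\Theta_{k^*}^\uparrow}\mathbb E\|\hat\theta(\Theta_k^\uparrow)-\theta^*\|^2\asymp\sigma^2\rho(k,m^*)+k^*\Lambda(n/k^*).\tag{8}$$

The i.i.d. condition in (1) says that $\Lambda(\infty)\le C\sigma^2$. In that case (7) reduces to the main bound of Gao et al. [2017], and (8) shows that their bound is sharp in the worst case for every pair $(k,k^*)$.

Taking $k=k^*$ gives (4). Also, $\Lambda(N)\le\sigma^2\log(e+N)$, with equality when $Z_1$ takes values in $\{0,\pm\sigma\sqrt N\}$. This proves the following.

**Corollary 2.1.** *For a fixed error law, the worst-case risk of $\hat\theta(\Theta_k^\uparrow)$ over $\Theta_k^\uparrow$ is $O(M^\uparrow(k))$, uniformly in $2\le k\le n$, if and only if $\Lambda(N)=O(\log\log N)$ as $N\to\infty$. Its supremum over all laws with variance $\sigma^2$ has order $\sigma^2k\log(en/k)$.*

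For example, take a symmetric density proportional to $|z|^{-3}(\log|z|)^{\gamma-2}$ for large $|z|$. If $0<\gamma<1$, the variance is finite and the LSE has rate $k\log^\gamma(en/k)$. If $\gamma=0$, condition (1) fails but the LSE keeps the Gaussian rate.

The next lemma is shared by the analyses of least squares and of the new estimator. It shows that errors below the envelope $\lambda/\sqrt{d_i}$ cost only $Ck\lambda^2$, although the squared norm of that envelope has order $m(u)\lambda^2$.

**Lemma 2.1.** *Let $u,w\in\Theta_k$ and $g\in[0,\infty)^n$ satisfy $\|w-u\|^2\le2\sum_ig_i|w_i-u_i|$. Then, with $d_i=d_i(u)$ and any $\lambda\ge0$,*
$$\|w-u\|^2\le256k\lambda^2+8\sum_i\big(g_i-\lambda/\sqrt{d_i}\big)_+^2.$$

## 3 Minimax lower bounds

The error classes in Sections 4 and 5 contain $N(0,\sigma^2I_n)$. For that law, Gao et al. [2017, 2020] proved
$$\inf_{\hat\theta}\sup_{\theta^*\in\Theta_k^\uparrow}\mathbb E\|\hat\theta-\theta^*\|^2\ge c\sigma^2M^\uparrow(k),\qquad k\in[n].\tag{9}$$
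The following proposition shows that this rate is out of reach with merely uncorrelated errors, with fewer than two moments, or without monotonicity.

**Proposition 3.1.** *Let $2\le k\le n$.*

*(i) There is a centered error vector with covariance $\sigma^2I_n$ for which the minimax risk over $\Theta_k^\uparrow$ is at least $c\sigma^2k\log(en/k)$.*

*(ii) For $1\le\alpha<2$, every estimator has infinite worst-case risk over $\Theta_2^\uparrow$ and i.i.d. symmetric errors with $\mathbb E|Z_1|^\alpha\le1$.*

*(iii) For $n\ge3$, there are i.i.d. symmetric errors with variance $\sigma^2$ for which the minimax risk over $\Theta_3$ is at least $c\sigma^2n$.*

## 4 Extension to finite-variance and dependent errors

Assume that $(Z_i)$ is adapted to a filtration $(\mathcal F_i)$ and that
$$\mathbb E(Z_i\mid\mathcal F_{i-1})=0,\qquad\mathbb E(Z_i^2\mid\mathcal F_{i-1})\le\sigma^2.\tag{10}$$
For integers $k\ge1$ and $t\ge2$, put $T=4t-3$ and define $\hat\theta_{k,t}$ as follows.

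1. Run isotonic regression separately on each residue class $G\subset[n]$ modulo $T$. That is, define $Y\in\mathbb R^n$ by $Y_G=\Pi X_G$.
2. Let $Y_i^-=\operatorname{med}(Y_{i-T+1},\dots,Y_i)$ and $Y_i^+=\operatorname{med}(Y_i,\dots,Y_{i+T-1})$. When the relevant window leaves $[n]$, set $Y_i^-=-\infty$ or $Y_i^+=+\infty$, respectively.
3. Put $\tilde X_i=\operatorname{med}(Y_i^-,X_i,Y_i^+)$, and let $\hat\theta_{k,t}$ minimize $\|\tilde X-\theta\|$ over $\Theta_k^\uparrow$.

The presence of $X_i$ in the last step protects the estimator near a large jump, where one of the two windows may lie mostly on the wrong side.

**Theorem 4.1.** *Under (10), for every $\theta^*\in\mathbb R^n$ and $u\in\Theta_k^\uparrow$,*
$$\mathbb E\|\hat\theta_{k,t}-u\|^2\le C\big\{\|\theta^*-u\|^2+\sigma^2kt+\sigma^2e^{-t}m(u)\big\}.$$

For $t=\lceil\log\log(16n/k)\rceil$, (6) gives $e^{-t}m(u)\le k$. Using (9), and the sample mean when $k=1$, we obtain the minimax rate.

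**Corollary 4.1.** *Assume (10). For $2\le k\le n$ and this choice of $t$,*
$$\mathbb E\|\hat\theta_{k,t}-\theta^*\|^2\le C\Big\{\inf_{u\in\Theta_k^\uparrow}\|u-\theta^*\|^2+\sigma^2k\log\log(16n/k)\Big\}.$$
*For every $k\in[n]$, the minimax risk over $\theta^*\in\Theta_k^\uparrow$ and all errors satisfying (10) has order $\sigma^2M^\uparrow(k)$.*

The probabilistic content of Theorem 4.1 is that many of the $T$ fits rarely fail together. This holds although the residue classes need not be independent.

**Lemma 4.1.** *Assume (10). Let $u\in\mathcal M$, and let $Y^0$ be the output of Step 1 applied to $u+Z$. If $W\subset[n]$ is an interval of length $T$ containing $i$, then for all $x>0$,*
$$\mathbb P\big(|Y_j^0-u_j|>x\text{ for at least }t\text{ indices }j\in W\big)\le\Big(\frac{10^4\sigma^2t}{d_i(u)\,x^2}\Big)^t.$$

## 5 Adaptive estimation

In this section the errors are independent and centered, with variances at most an unknown $\sigma^2>0$. We choose $(k,t)$ by training on odd indices and validating on even ones, a split used for change-points by Zou et al. [2020]. Squared validation error can fail at large jumps [Pein and Shah, 2021]. We therefore compare two fits only where they are incompatible under monotonicity, and combine the comparisons in the manner of Birgé [2006].

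A *procedure* is an estimator defined for every sample size. Given procedures $A^1,\dots,A^K$, define a new procedure $\operatorname{Sel}(A^1,\dots,A^K)$ as follows. Let $O$ be the set of odd indices, and let $f^j=A^j(X_O)$, indexed by $O$.

1. For each $(j,l)\in[K]^2$ and each even $i<n$, set $w_i^{jl}=(f_{i-1}^j-f_{i+1}^l)_+$. If
$$\sum_iw_i^{jl}\Big(X_i-\frac{f_{i-1}^j+f_{i+1}^l}2\Big)<0,\tag{11}$$
charge $\|w^{jl}\|$ to $j$. Otherwise charge it to $l$.
2. Let $s_j$ be the largest charge made to $j$. Let $\hat\jmath$ minimize $s_j$, and write $f=f^{\hat\jmath}$.
3. For $6\le i\le n-5$, output $\operatorname{med}(f_p,X_i,f_{p'})$, where $p\in\{i-3,i-2\}$ and $p'\in\{i+2,i+3\}$ are odd. At all other indices, output $X_i$.

**Lemma 5.1.** *Let $A=\operatorname{Sel}(A^1,\dots,A^K)$. For every $u\in\mathcal M$ and $j\in[K]$,*
$$\mathbb E\|A(X)-u\|^2\le C\big\{\mathbb E\|A^j(X_O)-u_O\|^2+\|\theta^*-u\|^2+\sigma^2K+J(u)\big\},$$
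*where $J(u)=\sum_{i<n}\min\{\sigma^2,(u_{i+1}-u_i)^2\}\le\sigma^2k(u)$.*

The cost in this lemma is linear in $K$, so we select in rounds with successively shorter lists. Let $\mathcal L(K)$ list the procedures $\hat\theta_{k,t}$ with $k,t\in\{2,4,\dots,2^{\lceil\log_2(2K)\rceil}\}$. Put $K_0=n$ and $K_r=\lceil\log_2(2K_{r-1})\rceil^2$, so that $\mathcal L(K_{r-1})$ has $K_r$ members. These lists are fixed by the original sample size. Define
$$A_1=\operatorname{Sel}(\mathcal L(K_0)),\qquad A_2=\operatorname{Sel}(A_1,\mathcal L(K_1)),\qquad A_3=\operatorname{Sel}(A_2,\mathcal L(K_2)),$$
$$A_4=\operatorname{Sel}\big(A_3,\hat\theta(\Theta_1),\Pi\big),\qquad\check\theta=\Pi A_4(X).$$
This takes $O(\log^2n)$ projections onto sets $\Theta_k^\uparrow$, each computable in $O(n^3)$ operations [Gao et al., 2020].

**Theorem 5.1.** *For every $\theta^*\in\mathbb R^n$,*
$$\mathbb E\|\check\theta-\theta^*\|^2\le C\inf_{u\in\mathcal M}\big\{\|u-\theta^*\|^2+\sigma^2R(u)\big\},$$
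*where $R(u)=1$ if $u$ is constant, and otherwise*
$$R(u)=\min\Big\{k(u)\log\frac{e\,m(u)}{k(u)},\ \ \log(en)+n^{1/3}\Big(\frac{u_n-u_1}\sigma\Big)^{2/3}\Big\}.$$

By (6), $R(u)\le\rho(k,k\log(en/k))\le CM^\uparrow(k)$ for $u\in\Theta_k^\uparrow$ and $k\ge2$, so (3) follows. The theorem also retains the finer block-length bound of Gao et al. [2017] and the cube-root rate of isotonic regression.

**Remark 5.1.** We have not optimized the constants. Independence is used in Lemma 5.1, and we do not claim Theorem 5.1 under (10) alone.

## 6 Proofs

In the proofs of Theorems 2.1 and 2.2 we rescale so that $\sigma=1$.

### 6.1 Proofs of upper bounds

*Proof of Theorem 4.1.* Put $b=\theta^*-u$, $\Delta=Y^0-u$ and $\beta=Y-Y^0$. Since $\Pi$ is 1-Lipschitz, $\|\beta\|\le\|b\|$.

Call an interval $W\subset[n]$ of length $T$ a window, and let $[x]_W$ be the $t$-th largest of the numbers $|x_j|$, $j\in W$. All but at most $2t-2$ indices of $W$, hence a majority, satisfy $|Y_j-u_j|\le[\Delta]_W+[\beta]_W$. Let $\mathcal W_i$ be the set of at most two windows with endpoint $i$, and put
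$$\mu_i=\max_{W\in\mathcal W_i}[\Delta]_W+\max_{W\in\mathcal W_i}[\beta]_W,$$
where an empty maximum is zero.

Since $u$ is nondecreasing, $Y_i^-\le u_i+\mu_i$ and $Y_i^+\ge u_i-\mu_i$. A median of three numbers lies between any two of them, so $|\tilde X_i-u_i|\le\mu_i+|X_i-u_i|$. If $d_i\ge T$, both windows lie in the block of $i$. Then $|Y_i^\pm-u_i|\le\mu_i$, and so $|\tilde X_i-u_i|\le\mu_i$. Thus
$$g_i:=|\tilde X_i-u_i|\le\max_{W\in\mathcal W_i}[\Delta]_W+\max_{W\in\mathcal W_i}[\beta]_W+|b_i|+|Z_i|\mathbf 1\{d_i<T\}.\tag{12}$$

We have $[\beta]_W^2\le\|\beta_W\|^2/t$, and each index lies in at most $T$ windows. Also, at most $2kT$ indices have $d_i<T$. Hence
$$\sum_i\max_{W\in\mathcal W_i}[\beta]_W^2\le8\|b\|^2,\qquad\sum_{i:\,d_i<T}\mathbb EZ_i^2\le8\sigma^2kt.\tag{13}$$
Let $\alpha_i=10^4\sigma^2t/d_i$ and $\lambda^2=10^4e\sigma^2t$. For $W\in\mathcal W_i$, Lemma 4.1 gives
$$\mathbb E\big([\Delta]_W-\lambda/\sqrt{d_i}\big)_+^2\le\mathbb E\big([\Delta]_W^2-e\alpha_i\big)_+\le\int_{e\alpha_i}^\infty(\alpha_i/y)^t\,dy=\frac{\alpha_ie^{1-t}}{t-1}\le\frac{C\sigma^2e^{-t}}{d_i}.\tag{14}$$

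Since $u\in\Theta_k^\uparrow$, we have $\|\hat\theta_{k,t}-u\|^2\le2\langle\tilde X-u,\hat\theta_{k,t}-u\rangle$. Apply Lemma 2.1 with these $g$ and $\lambda$, take expectations, and use (12)–(14) and (6). ∎

*Proof of Theorem 5.1.* Fix $u\in\mathcal M$. Since $\|\check\theta-u\|\le\|A_4(X)-u\|$, it suffices to bound the latter. Write $\rho=\rho(k(u),m(u))$ and $B=\|\theta^*-u\|^2+\sigma^2\rho$. By (6),
$$k(u)\vee\log\{e\log(en)\}\le\rho\le n.$$
Let $k,t\ge2$ be the smallest powers of two with $k\ge k(u)$ and $t\ge\log(em(u)/k(u))$. Then $kt+e^{-t}m(u)\le5\rho$ and $k,t\le2\rho$. In particular, $\hat\theta_{k,t}\in\mathcal L(K)$ whenever $\rho\le K$.

For a procedure $A$, let $\mathcal R(A)=\max_{\emptyset\ne I\subset[n]}\mathbb E\|A(X_I)-u_I\|^2$. Restriction to $I$ does not increase $k(u)$, $m(u)$ or $\|\theta^*-u\|$. Theorem 4.1 and Lemma 5.1 therefore give
$$\mathcal R(\hat\theta_{k,t})\le CB,\qquad\mathcal R\big(\operatorname{Sel}(A^1,\dots,A^K)\big)\le C\Big\{\min_j\mathcal R(A^j)+B+\sigma^2K\Big\}.$$

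We claim that $\mathcal R(A_r)\le C(B+\sigma^2K_r)$ for $r=1,2,3$. If $\rho\le K_{r-1}$, which always holds for $r=1$, use the candidate $\hat\theta_{k,t}$. Otherwise $\sigma^2K_{r-1}\le B$, and the candidate $A_{r-1}$ satisfies $\mathcal R(A_{r-1})\le CB$ by the previous round. This proves the claim.

Now $K_1\le C\log^2(2n)$, $K_2\le C\{\log\log(16n)\}^2$ and $K_3\le C\sqrt{K_2}\le C\rho$. Hence $\mathcal R(A_3)\le CB$, and so $\mathcal R(A_4)\le CB$.

For the remaining bounds, apply Lemma 5.1 to the other two candidates in $A_4$. If $u$ is constant, then $J(u)=0$, and the constant fit has expected squared distance at most $\|\theta^*-u\|^2+\sigma^2$ from $u_O$. For general $u$, put $V=u_n-u_1$. For independent centered errors with variances at most $\sigma^2$, Zhang [2002] gives
$$\mathbb E\|\Pi(u_O+Z_O)-u_O\|^2\le C\sigma^2\{\log(en)+n^{1/3}(V/\sigma)^{2/3}\}.$$
Replacing $u_O+Z_O$ by $X_O$ moves the projection by at most $\|\theta^*-u\|$. Finally, $J(u)\le n\sigma^2\wedge\sigma V\le\sigma^2n^{1/3}(V/\sigma)^{2/3}$. ∎

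*Proof of Theorem 2.2: upper bounds.* The vector $v=\hat\theta(\Theta_k^\uparrow)-\theta^*$ satisfies $\|v\|^2\le2\langle Z,v\rangle$. On a block $I=(a:b]$ of $\theta^*$ it is nondecreasing, so $\langle Z_I,v_I\rangle\le\langle\Pi Z_I,v_I\rangle$. By (5), for $i\in I$,
$$|(\Pi(\pm Z_I))_i|\le g_i:=\max_{a\le l<i}|\bar Z_{(l:b]}|\vee\max_{i\le l\le b}|\bar Z_{(a:l]}|.\tag{15}$$
Hence Lemma 2.1 applies with this $g$.

Each maximum in (15) runs over nested averages of at least $d_i$ errors. Let $S_\ell$ be the partial sums of an infinite i.i.d. sequence of errors. Since $S_\ell/\ell$ is a reverse martingale, Doob's inequality gives, with $d=d_i$,
$$\mathbb E\big(g_i-\lambda/\sqrt d\big)_+^2\le2\,\mathbb E\sup_{\ell\ge d}\big(|S_\ell|/\ell-\lambda/\sqrt d\big)_+^2\le\frac8d\,\mathbb E\big(|S_d|/\sqrt d-\lambda\big)_+^2.\tag{16}$$
With $\lambda=0$ this bounds the risk by $Cm(\theta^*)$, which proves (7) when $k>m(\theta^*)$.

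Otherwise write $S_d=S_d'+S_d''$, where $S_d'$ sums the centered versions of $Z_i\mathbf 1\{Z_i^4\le d\}$. Then $\mathbb E(S_d'')^2/d\le\mathbb E[Z_1^2;Z_1^4>d]$, and Bernstein's inequality gives
$$\mathbb P(|S_d'|>z\sqrt d)\le2e^{-z^2/4}+2e^{-3zd^{1/4}/8}.$$
Integrating this tail, we bound (16) by
$$\frac Cd\Big\{e^{-\lambda^2/4}+d^{-1/2}+\mathbb E[Z_1^2;Z_1^4>d]\Big\}.$$
Each value of $d$ occurs at most twice in a block. Moreover, $\Lambda\ge1$ and $\sum_{d\le N}d^{-1}\mathbf 1\{d<z^4\}\le3\log(e+z^2\wedge N)$. Therefore
$$\mathbb E\|v\|^2\le C\Big\{k\lambda^2+m(\theta^*)e^{-\lambda^2/4}+\sum_j\Lambda(n_j)\Big\}.$$
The choice $\lambda^2=4\log(m(\theta^*)/k)$ proves (7).

For $\theta^*\in\Theta_{k^*}^\uparrow$ we have $m(\theta^*)\le m^*$. Since $\Lambda$ is nonnegative and concave on $[0,\infty)$, we also have $\sum_j\Lambda(n_j)\le k^*\Lambda(n/k^*)$. This gives the upper bound in (8). ∎

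*Proof of Theorem 2.1: upper bounds.* For $k=1$ the risk equals $1$. For $k=2$, the vector $v=\hat\theta(\Theta_2)-\theta^*$ is nondecreasing or nonincreasing on each block of $\theta^*$. As (15) covers both signs, the preceding proof applies.

Let $k\ge3$. Write $p_0=k/n$, $L=\log(e/p_0)$ and $\Gamma=\Gamma(p_0)$. Let $Z_i'$ be the centered version of $Z_i\mathbf 1\{|Z_i|\le Q(p_0)\}$, and put $Z''=Z-Z'$. Then
$$\mathbb E\|Z''\|^2\le n\int_0^{p_0}Q^2\le\Gamma kL.$$
For $U$ uniform on $(0,1)$, the square of the truncated variable is stochastically at most $Q(U\vee p_0)^2\le\Gamma\log(e/U)$. So the $Z_i'$ are sub-Gaussian with variance proxy $C\Gamma$.

The vector $v=\hat\theta(\Theta_k)-\theta^*$ is constant on the members of a partition into $k'=2k\wedge n$ intervals. There are at most $(en/k')^{k'}$ such partitions. For each, take a $1/2$-net of size at most $5^{k'}$ in the unit sphere of the corresponding subspace. The union $\mathcal N$ of these nets has $\log|\mathcal N|\le CkL$. From $\|v\|^2\le2\langle Z,v\rangle$ we get
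$$\|v\|\le2\|Z''\|+4\max_{w\in\mathcal N}|\langle Z',w\rangle|.$$
The sub-Gaussian maximal inequality now gives $\mathbb E\|v\|^2\le C\Gamma kL$. ∎

### 6.2 Proofs of lower bounds

For a finite nonnegative family $\xi$, let $\operatorname{Top}_q(\xi)$ be the largest sum of at most $q$ of its members. We use a standard fact, proved in Section 6.3.

**Lemma 6.1.** *Let the $\xi_a$ be independent and nonnegative, and let $R=\mathbb E\operatorname{Top}_q(\xi)\in(0,\infty)$. Then $\sum_a\mathbb E(\xi_a-2R/q)_+\le2R$.*

*Proof of Theorem 2.2: lower bound.* Put $s=\lceil k^*/2\rceil$, $q=k-s$ and $H=\lfloor\log_2(\lfloor n/s\rfloor+1)\rfloor$. Then $q\asymp k$, $s\le2q$ and $sH\asymp m^*$.

*Reduction to independent sums.* Cut $[n]$ into $s$ intervals of length at least $2^H-1$, and let $\theta^*$ equal $\kappa j$ on the $j$-th. Let $\mathcal C$ be the closed cone of vectors that are nondecreasing on each interval and have at most $q$ jumps in total inside the intervals.

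Suppose $\kappa>4\|Z\|$. For $\|v\|\le2\|Z\|$, we have $\theta^*+v\in\Theta_k^\uparrow$ if and only if $v\in\mathcal C$. Both $\hat\theta(\Theta_k^\uparrow)-\theta^*$ and every point of $\mathcal C$ nearest to $Z$ lie in this ball. So $\hat\theta(\Theta_k^\uparrow)-\theta^*$ is such a nearest point, and its squared norm is
$$\Phi=\max\{\langle Z,w\rangle_+^2:w\in\mathcal C,\ \|w\|\le1\}.$$
By Fatou's lemma as $\kappa\to\infty$, the worst-case risk is at least $\mathbb E\Phi$.

For $0\le h<H$, let $\phi_{jh}$ be the indicator of the last $2^{h+1}-1$ points of interval $j$, scaled to unit norm. Put $\zeta_{jh}=\langle Z,\phi_{jh}\rangle$. Since $\langle\phi_{jh},\phi_{jh'}\rangle\le2^{-|h-h'|/2}$, the Gram matrix of these vectors has norm at most $6$. A sum of at most $q$ of the vectors $(\zeta_{jh})_+\phi_{jh}$ lies in $\mathcal C$, so $\operatorname{Top}_q(\zeta_+^2)\le6\Phi$. Using negative indicators of initial segments gives the same bound in expectation for the negative parts. Hence $\mathbb E\operatorname{Top}_q(\zeta^2)\le12\,\mathbb E\Phi$.

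Let $\eta_{jh}$ be $2^{-h/2}$ times the sum of the $2^h$ errors that enter $\zeta_{jh}$ but not $\zeta_{j,h-1}$, where $\zeta_{j,-1}=0$. These variables are independent, and $\eta_{jh}^2\le4\zeta_{jh}^2+2\zeta_{j,h-1}^2$. Thus
$$R:=\mathbb E\operatorname{Top}_q(\eta^2)\le72\,\mathbb E\Phi,$$
and it suffices to bound $R$ from below.

Since $\mathbb E\eta_{jh}^2=1$, we have $R\ge q\wedge sH\ge s/2$. With $y=1\vee(2R/q)$, this and Lemma 6.1 give
$$sy\le6R,\qquad s\sum_{h<H}\mathbb E(\eta_{1h}^2-y)_+\le2R.\tag{17}$$

*The term $k^*\Lambda(n/k^*)$.* Let $\ell=2^h$. For each error $Z_i$ entering $\eta_{1h}$, consider the event on which

- $Z_i^2>16y\ell$;
- the other $\ell-1$ errors have squares at most $16y\ell$, and their sum has absolute value at most $2\sqrt\ell$.

These $\ell$ events are disjoint. The second condition is independent of $Z_i$ and has probability at least $1-1/16-1/4$. On the event, $\eta_{1h}^2-y\ge3Z_i^2/(16\ell)$. Therefore
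$$\mathbb E(\eta_{1h}^2-y)_+\ge\tfrac18\,\mathbb E[Z_1^2;Z_1^2>16y2^h].$$
The number of $h<H$ with $z^2>16y2^h$ is at least $H\wedge(\log_2z^2)_+-\log_2(16y)$. Since $\log_2(16y)\le4y$, (17) yields
$$s\,\mathbb E\big[Z_1^2\{H\wedge(\log_2Z_1^2)_+\}\big]\le16R+4sy\le40R.\tag{18}$$
Together with $s\le2R$, this gives $k^*\Lambda(n/k^*)\le CR$.

*The term $\rho(k,m^*)$.* Let $\nu=sH/q\asymp m^*/k$, and let $\nu_0$ be a large universal constant. If $\nu\le\nu_0$, then $\rho(k,m^*)\le C(q\wedge sH)\le CR$. So assume $\nu>\nu_0$. We must show $R\ge cq\log\nu$. Note that $H\ge\nu/2$.

If $\mathbb E[Z_1^2;Z_1^2>2^{H/4}]\ge1/2$, then (18) gives $R\ge cq\nu$. If $y>(\log\nu)/18$, then $y>1$ and $R=qy/2\ge cq\log\nu$.

In the remaining case, let $\xi_i=\epsilon_iZ_i\mathbf 1\{Z_i^2\le2^{H/4}\}$ with independent uniform signs $\epsilon_i$. These variables are bounded by $2^{H/8}$ and have variance in $[1/2,1]$. The function $\psi(x)=(x^2-y)_+$ is even and convex, so symmetrization and conditional Jensen give
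$$\mathbb E\psi(\eta_{1h})\ge\mathbb E\psi\Big(\tfrac12\,2^{-h/2}\sum_{i\le2^h}\xi_i\Big)\ge\mathbb P\Big(2^{-h/2}\Big|\sum_{i\le2^h}\xi_i\Big|\ge2\sqrt{2y}\Big).$$
For $h\ge H/2$, the Berry–Esseen theorem bounds this below by
$$\mathbb P\big(|N(0,1)|\ge4\sqrt y\big)-C2^{-H/8}\ge ce^{-9y}-C2^{-\nu/16}\ge c'\nu^{-1/2},$$
provided $\nu_0$ is large. Now (17) gives $R\ge csH\nu^{-1/2}=cq\sqrt\nu$. ∎

*Proof of Theorem 2.1: lower bounds.* Take $\theta^*=0$. For $k=2$, the closed cones are nested, so $\|\hat\theta(\Theta_2)\|\ge\|\hat\theta(\Theta_2^\uparrow)\|$. The risk of the latter estimator is the same at every constant vector, and (8) with $k^*=1$ applies.

For $k\ge3$, let $R$ be the risk at zero and $q=\lfloor(k-1)/2\rfloor\ge k/4$. Keep $p_0$ and $L$ as above. Any $q$ disjoint intervals extend to a partition into at most $k$ intervals. So the loss is at least $\sum_I|I|\bar Z_I^2$ for any such family.

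Singletons give $R\ge\mathbb E\operatorname{Top}_q(Z_1^2,\dots,Z_n^2)$. Lemma 6.1 then yields
$$n\int_0^{p_0}Q^2\le k\frac{2R}q+n\,\mathbb E(Z_1^2-2R/q)_+\le10R.\tag{19}$$
We next show that
$$kL\,Q(p)^2\le64R\log(e/p),\qquad p_0\le p\le1.\tag{20}$$
Let $\ell=\lfloor L/(4\log(e/p))\rfloor$. If $\ell=0$, then (20) follows from (19).

Otherwise, after a change of sign if necessary, $\mathbb P(Z_1\ge Q(p))\ge p/2$. Among $\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$, count those on which every error is at least $Q(p)$. This count is binomial, with mean at least
$$\frac n{2\ell}\,e^{-L/4}\ge\frac{2k\,e^{3L/4-1}}L\ge\frac{3k}2.$$
By Chebyshev's inequality it is at least $q$ with probability at least $1/2$. Hence $R\ge q\ell Q(p)^2/2$, which implies (20).

Combining (19) and (20), and using $p_0L\le p\log(e/p)$, we get
$$kL\int_0^pQ^2\le10Rp_0L+64R\int_0^p\log(e/x)\,dx\le CRp\log(e/p).$$
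Thus $\Gamma(p_0)kL\le CR$. ∎

*Proof of Proposition 3.1.* (i) Cut $[n]$ into $s=\lfloor k/2\rfloor$ intervals of length at least $\lfloor n/s\rfloor$, and let $H=1+\lfloor\log_2\lfloor n/s\rfloor\rfloor\ge2$. Make the following construction independently on each interval.

For $0\le l<H$, let $\phi_l$ be the unit-norm indicator of the last $2^l$ points. As before, $\Sigma=\sum_l\phi_l\phi_l^T\preceq6I$. Put $a^2=\sigma^2H/6$. Independently draw uniform indices $h,h'$, a uniform sign $\epsilon$, and $G\sim N(0,\sigma^2(I-\Sigma/6))$. On the $j$-th interval set
$$\theta^*=2aj+a\phi_h,\qquad Z=a\epsilon\phi_{h'}+G.$$
Then $\theta^*\in\Theta_k^\uparrow$, and $Z$ is centered, independent of $\theta^*$, with covariance $\sigma^2I_n$.

The event $\{\epsilon=1,h\ne h'\}$ has probability at least $1/4$. On it, exchanging $h$ and $h'$ preserves their law and leaves $X$ unchanged, but moves $\theta^*$ by squared distance at least $(2-\sqrt2)a^2$. Each interval therefore contributes at least $(2-\sqrt2)a^2/16$ to the Bayes risk. Since $sH\asymp k\log(en/k)$, the claim follows.

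(ii) Let $Z_i=\pm a$ with probability $a^{-\alpha}/2$ each, and $Z_i=0$ otherwise. Write $e_i$ for the coordinate vectors. For large $a$, the outcome $X=ae_n$ has probability at least $a^{-\alpha}/4$ under both $\theta^*=0$ and $\theta^*=ae_n$. One of the two risks is then at least $a^{2-\alpha}/16$. Let $a\to\infty$.

(iii) Let $a=\sigma\sqrt n$. Let $Z_i=\pm a$ with probability $1/(2n)$ each, and $Z_i=0$ otherwise. Take $\theta^*=ae_h$ with $h$ uniform. With probability $(1-1/n)^n/2$, we have $Z=ae_{h'}$ for some $h'\ne h$. Exchanging $h$ and $h'$ as in (i) gives Bayes risk at least $ca^2$. ∎

### 6.3 Proofs of auxiliary results

*Proof of Lemma 2.1.* Let $v=w-u$. The common refinement of the two block partitions has at most $2k$ intervals. On each such interval $I$, the vector $v$ is constant and
$$\sum_{i\in I}d_i^{-1/2}\le2\sum_{l\le|I|}l^{-1/2}\le4\sqrt{|I|}.$$
By Cauchy–Schwarz, $\sum_i|v_i|d_i^{-1/2}\le4\sqrt{2k}\,\|v\|$. Hence
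$$\|v\|^2\le2\|v\|\Big[4\lambda\sqrt{2k}+\Big\{\sum_i(g_i-\lambda/\sqrt{d_i})_+^2\Big\}^{1/2}\Big],$$
which implies the claim. ∎

*Proof of Lemma 4.1.* Let $D=1\vee\lfloor d_i/T\rfloor$, so that $D\ge d_i/(8t)$. For $j\in W$, the indices $j+sT$ with $|s|<D$ lie in the same block of $u$ as $j$. This is trivial if $D=1$, and otherwise $|j+sT-i|\le DT-1<d_i$.

For $j\in W$, define the martingale
$$N_l^j=\sum_{s\in\mathbb Z:\ 1\le j+sT\le l}\frac{Z_{j+sT}}{D+|s|},\quad0\le l\le n,\qquad N_*^j=\max_l|N_l^j|.$$
Any sum of consecutive terms has absolute value at most $2N_*^j$. The weights $D+|s|$ are monotone on $s<0$ and on $s\ge0$. Summation by parts on these two ranges gives, for all $p,p'\ge0$ with $j-pT,\ j+p'T\in[n]$,
$$\Big|\sum_{s=-p}^{p'}Z_{j+sT}\Big|\le2N_*^j(2D+p+p').$$
So every such average with at least $D$ terms has absolute value at most $6N_*^j$.

Apply (5) within the residue class of $j$. Fixing the right endpoint at $j+(D-1)T$ gives $Y_j^0\le u_j+6N_*^j$, because $u\le u_j$ up to that endpoint. Fixing the left endpoint at $j-(D-1)T$ gives the reverse bound. Thus
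$$|Y_j^0-u_j|\le6N_*^j.\tag{21}$$

Let $\tau_j$ be the first time $l$ with $|N_l^j|>x/6$, and $\tau_j=\infty$ if there is none. Put
$$P_l^j=(N_{l\wedge\tau_j}^j)^2+\sigma^2\sum_{s:\ l<j+sT\le n}(D+|s|)^{-2}.$$
By (10), $P^j$ is a nonnegative supermartingale, and $P_0^j\le3\sigma^2/D$. It changes only at times congruent to $j$ modulo $T$.

The elements of $W$ have distinct residues. So for $S\subset W$, at most one factor of $\prod_{j\in S}P_l^j$ changes at each time, and this product is again a nonnegative supermartingale. For $|S|=t$, Markov's inequality at time $n$ gives
$$\mathbb P\big(N_*^j>x/6\text{ for all }j\in S\big)\le\Big(\frac{108\sigma^2}{Dx^2}\Big)^t.$$
Now use (21) and sum over the $\binom Tt\le(4e)^t$ choices of $S$. The claim follows from $1/D\le8t/d_i$ and $4e\cdot108\cdot8<10^4$. ∎

*Proof of Lemma 5.1.* Put $b=\theta^*-u$ and $\varepsilon=f^j-u_O$. Suppose (11) holds for the pair $(j,l)$, and let $w=w^{jl}$. On the support of $w$, the midpoint in (11) equals $f_{i-1}^j-w_i/2$. Since $w\ge0$ and $u_{i-1}\le u_i$,
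$$\tfrac12\|w\|^2\le\sum_iw_i(f_{i-1}^j-X_i)\le\sum_iw_i(\varepsilon_{i-1}-b_i-Z_i).$$
Similarly, if (11) fails for the pair $(l,j)$ and $w=w^{lj}$, then
$$\tfrac12\|w\|^2\le\sum_iw_i(X_i-f_{i+1}^j)\le\sum_iw_i(-\varepsilon_{i+1}+b_i+Z_i).$$
These two cases cover all charges made to $j$.

Let $G$ be the maximum of $|\sum_iw_iZ_i|/\|w\|$ over the nonzero vectors among $w^{jl},w^{lj}$, $l\in[K]$, with $G=0$ if there are none. These vectors depend only on $X_O$ and are indexed by even $i$. By independence, $\mathbb EG^2\le2K\sigma^2$. We have shown that
$$s_j\le2(\|\varepsilon\|+\|b\|+G).\tag{22}$$

Each of $\|w^{j\hat\jmath}\|$ and $\|w^{\hat\jmath j}\|$ is charged to $j$ or to $\hat\jmath$, so both are at most $s_j$. For odd $p$ with $3\le p\le n-2$, define
$$\delta_p=|\varepsilon_{p-2}|+|\varepsilon_{p+2}|+w_{p-1}^{j\hat\jmath}+w_{p+1}^{\hat\jmath j}.$$
Then $\|\delta\|\le2\|\varepsilon\|+2s_j$, and the definition of $w$ gives
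$$u_{p-2}-\delta_p\le f_p\le u_{p+2}+\delta_p.$$
For $i,p,p'$ as in Step 3, it follows that
$$f_p\in[u_{i-5}-\delta_p,\ u_i+\delta_p],\qquad f_{p'}\in[u_i-\delta_{p'},\ u_{i+5}+\delta_{p'}].$$
The median lies between any two of its three arguments, so
$$|A(X)_i-u_i|\le\delta_p+\delta_{p'}+|b_i|+\min\{|Z_i|,\ u_{i+5}-u_{i-5}\}.$$
Each odd index is used by at most four values of $i$, and
$$\sum_{i=6}^{n-5}\min\{\sigma^2,(u_{i+5}-u_{i-5})^2\}\le100J(u).$$
The at most ten remaining coordinates contribute at most $\|b\|^2+10\sigma^2$ in expectation. Square, sum, take expectations and use (22). ∎

*Proof of Lemma 6.1.* Let $y=2R/q$. By Markov's inequality, the probability that at least $q$ of the variables exceed $y$ is at most $1/2$. Let $E_a$ be the event that fewer than $q$ of the variables other than $\xi_a$ exceed $y$. It is independent of $\xi_a$ and has probability at least $1/2$.

At most $q$ indices satisfy both $\xi_a>y$ and $E_a$. Hence
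$$\operatorname{Top}_q(\xi)\ge\sum_a\xi_a\mathbf 1\{\xi_a>y\}\mathbf 1_{E_a}.$$
Taking expectations gives $R\ge\frac12\sum_a\mathbb E(\xi_a-y)_+$. ∎

## References

Banerjee, M., Durot, C., and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *The Annals of Statistics*, 47(2):720–757.

Baraud, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. *arXiv:2611.17082*.

Baraud, Y. and Maillard, G. (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. *arXiv:2506.00852*.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42(3):273–325.

Chatterjee, S., Guntuboyina, A., and Sen, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *The Annals of Statistics*, 43(4):1774–1800.

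Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics*, 44(6):2695–2725.

Gao, C., Han, F., and Zhang, C.-H. (2017). Minimax risk bounds for piecewise constant models. *arXiv:1705.06386*, early version of the next entry.

Gao, C., Han, F., and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *The Annals of Statistics*, 48(2):629–654.

Han, Q. and Wellner, J. A. (2018). Robustness of shape-restricted regression estimators: an envelope perspective. *arXiv:1805.02542*.

Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *The Annals of Statistics*, 47(4):2286–2319.

Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4):2308–2335.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

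Pein, F. and Shah, R. D. (2021). Cross-validation for change-point regression: pitfalls and solutions. *arXiv:2112.03220*.

Peng, T., Prasadan, A., and Neykov, M. (2026). Robust mean estimation under star-shaped constraints with heavy-tailed noise. *arXiv:2604.05063*.

Robertson, T., Wright, F. T., and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Shen, Y., Han, Q., and Han, F. (2020). On a phase transition in general order spline regression. *arXiv:2004.10922*.

Siegmund, D. (1969). On moments of the maximum of normed partial sums. *The Annals of Mathematical Statistics*, 40(2):527–531.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *The Annals of Statistics*, 30(2):528–555.

Zou, C., Wang, G., and Li, R. (2020). Consistent selection of the number of change-points via sample-splitting. *The Annals of Statistics*, 48(1):413–439.
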